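# A SHORT PROOF OF THE PROBABILITY-ONE HOMOTOPY CONVERGENCE THEOREM FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson's convergence theorem for smooth inequality constrained programs says that the zero curve of a certain homotopy map reaches a Kuhn-Tucker point for almost every choice of parameters. It requires that the relaxed feasible sets be uniformly bounded, that the curve not drift back to its starting hyperplane, and that a constraint qualification hold at accumulation points along the curve. This paper proves that theorem from a single inequality, obtained by factoring the cubic complementarity function in the homotopy map. The proof needs neither a case analysis nor a theorem of the alternative. The same inequality gives the companion theorem for convex programs with a nonempty bounded feasible set and the Arrow-Hurwicz-Uzawa constraint qualification, and shows that the entire zero curve is then bounded.

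**Key words.** bounded multipliers, constrained optimization, global convergence, probability-one homotopy

**AMS(MOS) subject classifications.** 65H10, 65H20, 65K10, 90C30

## 1. Introduction.

A probability-one homotopy method solves a system of equations by following a curve of zeros from a known starting point. Since the work of Chow, Mallet-Paret, and Yorke [3], the existence of the curve has been a routine matter, and the substance of a convergence proof is a bound on the curve. In constrained optimization the troublesome coordinates are the Lagrange multipliers. This paper shows that, for the homotopy maps studied by Watson [16], one elementary inequality controls them.

The main result of [16] is its Theorem 7.1, on nonconvex programs. The proof there is the only earlier one known to the present author. It quotes three lemmas on zero curves, and then adapts an argument given for linear constraints. An unbounded sequence on the curve is examined in three cases, according to the limit of the homotopy parameter and to whether the diverging multipliers belong to active constraints. The last case requires a second passage to the limit, with normalized multipliers, followed by Gordan's theorem of the alternative. The theory has since been applied to optimal control [4]. A separate line of work, from [9] to the recent [13], treats different homotopy maps under normal cone conditions.

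The proof given here begins by bounding the product of each multiplier and its slack. Active and inactive constraints can then be treated alike, and the cases, the normalization, and Gordan's theorem all become unnecessary. The required facts about the zero curve are proved directly from classical theorems, and no result of [16] is used.

Several ingredients have a history. Viewing a homotopy path as the preimage of a regular value goes back to Kellogg, Li, and Yorke [7], and Lemma 3.2 below is the standard curve lemma of [3] proved in that way. That the Mangasarian-Fromovitz condition bounds multipliers is due to Gauvin [5], and its expression as strict feasibility of the linearized constraints is familiar from Robinson [14]. Bounding multipliers through the complementarity gap and a comparison point is customary for infeasible interior point methods [12], [6]. The last step of the convex proof is the pseudonormality argument for concave constraints of Bertsekas and Ozdaglar [2]; a related condition is used to bound multipliers in [1]. The contribution here is the estimate in Lemma 3.1 and the short proofs that result from combining it with these ideas.

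Section 2 fixes the notation, and §3 establishes the inequality and the zero curve. Convex programs are treated in §4, which covers Theorems 5.1 and 6.1 of [16]. The main theorem is proved in §5, which does not depend on §4.

## 2. Background and notation.

The notation follows [16]. $E^n$ is Euclidean $n$-space, gradients are row vectors, and the relations $<$, $\leqq$ between vectors hold componentwise. For $f:E^n\to E$ and $g:E^n\to E^m$, the problem

$$\min f(x)\qquad\text{subject to}\qquad g(x)\leqq 0 \tag{2.1}$$

has the Kuhn-Tucker conditions

$$\nabla f(x)+u^t\nabla g(x)=0,\qquad g(x)\leqq0,\qquad u\geqq0,\qquad u^tg(x)=0. \tag{2.2}$$

Throughout, $F(x,\lambda)\in E$ and $G(x,\lambda)\in E^m$ are $C^3$ functions on $E^n\times[0,1]$ with $F(x,1)=f(x)$ and $G(x,1)=g(x)$. As usual, they are regarded as restrictions of $C^3$ functions on an open set. A parameter vector $a=(x^0,b^0,c^0)\in E^n\times E^m\times E^m$ is called *admissible* if

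$$b^0>0,\qquad c^0>0,\qquad s^0:=b^0-G(x^0,0)>0.$$

For a point $w=(\lambda,x,u)$, abbreviate

$$\mu=1-\lambda,\qquad s=\mu b^0-G(x,\lambda).$$

Thus $s$ is the slack in the relaxed constraints. Let

$$\phi(\sigma,\tau)=\sigma^3+\tau^3-|\sigma-\tau|^3$$

be Mangasarian's complementarity function [11], applied to vectors componentwise. The homotopy map of [16, (7.9)–(7.10)] is the $C^2$ map

$$\rho_a(w)=\begin{pmatrix}\lambda\big[\nabla_xF(x,\lambda)+u^t\nabla_xG(x,\lambda)\big]^t+\mu(x-x^0)\\ \phi(s,u)-\mu c^0\end{pmatrix}. \tag{2.3}$$

Zero curves are taken in the region $0\leqq\lambda<1$. As in [16], a curve *reaches* $(1,\bar x,\bar u)$ if it accumulates at that point.

Besides the implicit function theorem and Fubini's theorem, two classical results are used.

*Sard's theorem* [15]. If $\Psi$ is a $C^2$ map from an open subset of $E^{N+1}$ into $E^N$, then for almost every $y\in E^N$ the matrix $D\Psi$ has rank $N$ at all points of $\Psi^{-1}(y)$.

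*Classification of curves* [8, Chapter 5]. A connected one-dimensional manifold with nonempty boundary is homeomorphic to $[0,1]$ or to $[0,1)$.

## 3. Zeros of the homotopy map.

With $p=\min\{\sigma,\tau\}$ and $q=\max\{\sigma,\tau\}$, expanding $(q-p)^3$ gives

$$\phi(\sigma,\tau)=p\,\big[q^2+(2p^2-3pq+2q^2)\big].$$

The quadratic form in parentheses is positive definite. Consequently

$$\phi\ \text{has the same sign as}\ p,\qquad\text{and}\qquad pq^2\leqq\phi\ \text{ when }p>0. \tag{3.1}$$

This yields the inequality on which the paper rests.

**LEMMA 3.1.** *Let $a$ be admissible and put $C=\sum_i(c_i^0)^{2/3}$. At every zero of $\rho_a$ with $0<\lambda<1$,*

$$s>0,\qquad u>0,\qquad s_iu_i^2\leqq\mu c_i^0\quad(i=1,\dots,m), \tag{3.2}$$

*and for every $z\in E^n$,*

$$u^t\big[s+\nabla_xG(x,\lambda)z\big]\ \leqq\ C\mu^{2/3}-\nabla_xF(x,\lambda)z-\frac{\mu}{\lambda}(x-x^0)^tz. \tag{3.3}$$

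*Proof.* Since $\phi(s_i,u_i)=\mu c_i^0>0$, (3.1) shows that $s_i$ and $u_i$ are positive, and that both $s_iu_i^2$ and $s_i^2u_i$ are at most $\mu c_i^0$. Multiplying these two bounds gives $s_iu_i\leqq(\mu c_i^0)^{2/3}$, so $u^ts\leqq C\mu^{2/3}$. Adding the inner product of $z/\lambda$ with the first block of the equation $\rho_a=0$ gives (3.3). □

The next lemma reduces convergence to boundedness.

**LEMMA 3.2.** *For each admissible $a$, the map $\rho_a$ has exactly one zero $w^0=(0,x^0,u^0)$ with $\lambda=0$. For almost every admissible $a$, the component $\gamma$ of $w^0$ in $Z=\{w\mid\rho_a(w)=0,\ 0\leqq\lambda<1\}$ has the following properties.*

(a) *$\gamma$ is a $C^2$ curve starting at $w^0$, homeomorphic to $[0,1)$, on which $D\rho_a$ has rank $n+m$.*

(b) *If $\gamma$ is bounded, it reaches a point with $\lambda=1$.*

(c) *If $\gamma$ reaches $\bar w=(1,\bar x,\bar u)$, then $(\bar x,\bar u)$ satisfies* (2.2). *If also $D\rho_a(\bar w)$ has rank $n+m$, then $\gamma$ has finite arc length.*

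*Proof.* At $\lambda=0$ the equations are $x=x^0$ and $\phi(s^0,u)=c^0$. For fixed $\sigma>0$,

$$\frac{\partial\phi}{\partial\tau}=3\big[\tau^2-(\tau-\sigma)|\tau-\sigma|\big]>0,$$

because $(\tau-\sigma)|\tau-\sigma|<\tau|\tau|$. By (3.1), $\phi(\sigma,0)=0$ and $\phi(\sigma,\tau)\to\infty$ as $\tau\to\infty$. Hence $u^0$ exists and is unique. Moreover $D_{(x,u)}\rho_a(w^0)$ is lower triangular with positive diagonal, so near $w^0$ the zero set is a graph over $\lambda$.

(a) For $0<\lambda<1$, write $\rho_a(w)=\mu\big[\Phi(w,b^0)-(x^0,c^0)\big]$, where

$$\Phi(w,b^0)=\Big(x+\frac\lambda\mu\big[\nabla_xF+u^t\nabla_xG\big]^t,\ \ \frac1\mu\,\phi(s,u)\Big)$$

involves neither $x^0$ nor $c^0$. Apply Sard's theorem to $(w,b^0)\mapsto(\Phi(w,b^0),b^0)$, whose Jacobian matrix has full rank exactly when $D_w\Phi$ does. It follows that, for almost every $a$, the matrix $D\rho_a=\mu D_w\Phi$ has rank $n+m$ at all zeros with $0<\lambda<1$. For such $a$, the implicit function theorem makes $Z$ a one-dimensional $C^2$ manifold whose only boundary point is $w^0$. The classification of curves gives (a).

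(b) By (a), $\gamma$ is not compact. If it is bounded, it therefore has an accumulation point outside itself. That point has $\lambda=1$, because $\gamma$ is closed in $[0,1)\times E^{n+m}$.

(c) By continuity $\rho_a(\bar w)=0$, and by (3.1) this is (2.2). Suppose the rank at $\bar w$ is $n+m$. The implicit function theorem provides a closed box $Q$ centered at $\bar w$ in which the zeros of $\rho_a$ form one arc of finite length, meeting $\partial Q$ only at its two ends. Since $\gamma$ passes through each end at most once, some tail of $\gamma$ avoids $\partial Q$. This tail is connected and accumulates at $\bar w$, so it lies in the arc. The rest of $\gamma$ is a compact $C^2$ arc, which also has finite length. □

By Fubini's theorem, "almost every admissible $a$" may be replaced by "almost all $x^0$, almost all $b^0>0$ with $G(x^0,0)<b^0$, and almost all $c^0>0$."

## 4. Convex optimization.

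In this section $F(x,\lambda)=f(x)$ and $G(x,\lambda)=g(x)$. At a feasible point $\hat x$, split the active indices into the set $V$ of those for which $g_i$ is concave at $\hat x$, and the remainder $W$. The *Arrow-Hurwicz-Uzawa constraint qualification* [10] asks for a vector $\zeta$ with

$$\nabla g_W(\hat x)\zeta>0,\qquad\nabla g_V(\hat x)\zeta\geqq0. \tag{4.1}$$

Concavity at $\hat x$ will be used only through the inequality $g_i(x)\leqq\nabla g_i(\hat x)(x-\hat x)$ for $i\in V$.

**THEOREM 4.1.** *Suppose that $f$ and $g$ are convex and $C^3$, that the feasible set of* (2.1) *is nonempty and bounded, and that the Arrow-Hurwicz-Uzawa constraint qualification holds at each solution of* (2.1). *Then, for almost every admissible $a$, the curve $\gamma$ of Lemma* 3.2 *is bounded and reaches a point $(1,\bar x,\bar u)$ such that $\bar x$ solves* (2.1). *Its arc length is finite if $D\rho_a(1,\bar x,\bar u)$ has rank $n+m$.*

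*Proof.* The feasible set is compact, so (2.1) has a solution $\tilde x$. The convex function $h=\max_ig_i$ has $h(\tilde x)\leqq0$, and $h\geqq\epsilon>0$ on some large sphere $\|x-\tilde x\|=r$. Hence $h(x)\geqq\epsilon\|x-\tilde x\|/r$ outside that sphere. Along $\gamma$, $s>0$ gives $h(x)<\max_ib_i^0$, so $x$ is bounded.

In (3.3) take $z=x-y$, where $y=\mu x^0+\lambda\tilde x$. Convexity gives

$$s+\nabla g(x)z\geqq\mu b^0-g(y)\geqq\mu s^0,\qquad\nabla f(x)z\geqq f(x)-f(y).$$

Also $(x-x^0)^tz=\|x-x^0\|^2-\lambda(x-x^0)^t(\tilde x-x^0)$. Therefore, at each point of $\gamma$ other than $w^0$,

$$\mu\,u^ts^0+f(x)\ \leqq\ f(y)+\mu(x-x^0)^t(\tilde x-x^0)+C\mu^{2/3}. \tag{4.2}$$

This has two consequences. First, $\mu u$ is bounded along $\gamma$. Second, if $(\lambda,x)\to(1,\hat x)$ along a sequence on $\gamma$, then $y\to\tilde x$ and so $f(\hat x)\leqq f(\tilde x)$. Since $s>0$ gives $g(\hat x)\leqq0$, such an $\hat x$ solves (2.1). By Lemma 3.2 it remains only to bound $u$.

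Suppose that $\|u\|\to\infty$ along a sequence on $\gamma$, chosen so that $x\to\hat x$ and $u/\|u\|\to v$, a nonnegative unit vector. Then $\mu\to0$, so $\hat x$ solves (2.1). Dividing the first block of $\rho_a=0$ by $\|u\|$ and taking the limit gives $v^t\nabla g(\hat x)=0$. If $v_i>0$, then $u_i\to\infty$, and (3.2) shows that eventually

$$g_i(x)=\mu b_i^0-s_i\geqq\mu\big(b_i^0-c_i^0/u_i^2\big)>0. \tag{4.3}$$

Each such index is therefore active at $\hat x$. By (4.1) and $v^t\nabla g(\hat x)\zeta=0$, it belongs to $V$. Thus, far enough along the sequence,

$$0<v^tg(x)\leqq v^t\nabla g(\hat x)(x-\hat x)=0,$$

which is impossible. □

For $g(x)=Ax-b$ the set $W$ is empty and $\zeta=0$ satisfies (4.1), so linear constraints need no separate treatment. The proofs in [16] leave room for $u$ to be unbounded as $\lambda\to1$. Inequality (4.3) is what excludes this, even when the feasible set has no interior: a large multiplier can occur only where its original constraint is violated.

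## 5. Nonconvex programs.

Now let $F$ and $G$ be general, and write

$$S_\lambda(b^0)=\{x\in E^n\mid G(x,\lambda)\leqq(1-\lambda)b^0\}.$$

The following is the main theorem, [16, Theorem 7.1].

**THEOREM 5.1.** *Let $F$ and $G$ be $C^3$ functions as in* §2, *and let $X^0\subset E^n$ and $B^0\subset\{b\in E^m\mid b>0\}$ be nonempty open sets. Suppose that $\bigcup_{0\leqq\lambda\leqq1}S_\lambda(b^0)$ is bounded whenever $x^0\in X^0$, $b^0\in B^0$, and $G(x^0,0)<b^0$. Then for almost all $x^0\in X^0$, almost all $b^0\in B^0$ with $G(x^0,0)<b^0$, and almost all $c^0>0$, a zero curve $\gamma$ of $\rho_a$ starts at $w^0=(0,x^0,u^0)$, and $D\rho_a$ has rank $n+m$ on it. Suppose further that*

(i) *for some $\kappa>0$, every point $w=(\lambda,x,u)$ of $\gamma$ with $\|w-w^0\|>1$ has $\lambda\geqq\kappa$;*

(ii) *at each accumulation point $(\hat\lambda,\hat x)$ of $(\lambda,x)$ along $\gamma$, some $z$ satisfies $\nabla_xG_J(\hat x,\hat\lambda)z>0$, where $J=\{j\mid G_j(\hat x,\hat\lambda)=(1-\hat\lambda)b_j^0\}$.*

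*Then $\gamma$ is bounded and reaches a point $(1,\bar x,\bar u)$ such that $(\bar x,\bar u)$ satisfies the Kuhn-Tucker conditions* (2.2). *Its arc length is finite if $D\rho_a(1,\bar x,\bar u)$ has rank $n+m$.*

*Proof.* By Lemma 3.2 it suffices to bound $\gamma$. Along $\gamma$, $s>0$ gives $x\in S_\lambda(b^0)$, so $(\lambda,x)$ is bounded. If $\gamma$ is unbounded, it therefore carries a sequence with $\|u\|\to\infty$ and $(\lambda,x)\to(\hat\lambda,\hat x)$. By (i), $\hat\lambda>0$.

The slacks converge to a vector $\hat s\geqq0$ whose zero components are exactly those in $J$. Hence, after the vector $z$ from (ii) is multiplied by a sufficiently small positive number,

$$\hat s+\nabla_xG(\hat x,\hat\lambda)z>0.$$

Use this $z$ in (3.3). The bracket on the left converges to a positive vector, while $u>0$ and $\|u\|\to\infty$, so the left side tends to $+\infty$. The right side has a finite limit because $\hat\lambda>0$. This is a contradiction. □

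The statement in [16] makes three further assumptions: the Arrow-Hurwicz-Uzawa constraint qualification holds at local solutions, the sets $S_\lambda(b^0)$ are nonempty, and every $x^0\in X^0$ has a matching $b^0\in B^0$. None of them was needed above.

Hypothesis (ii) is stated, as in [16], for all accumulation points, including those with $\hat\lambda=1$. The proof in [16] refers that case back to linear constraints without mentioning (ii), so one might ask whether (ii) is needed there. It is. Take $n=1$, $m=2$, and

$$F(x,\lambda)=-x,\qquad G(x,\lambda)=\big((1-\lambda)x,\ x^2-4\big),\qquad X^0=(-1,0),\qquad B^0=(0,1)^2.$$

Each $S_\lambda(b^0)$ contains $0$ and lies in $[-3,3]$. The only local solution of (2.1) is $x=2$, where (4.1) holds with $\zeta=1$, and every solution of (2.2) has $x=2$. Since $G$ is convex in $x$ and $G(x^0,\lambda)\leqq0$, the choice $z=x-x^0$ gives

$$s+\nabla_xG(x,\lambda)z\geqq\mu b^0.$$

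This verifies (ii) whenever $\hat\lambda<1$. With (3.3) it also gives $\mu\,u^tb^0\leqq C+4$ for $0<\lambda<1$ on $\gamma$. Any sequence on $\gamma$ with $\lambda\to0$ is therefore bounded, and must converge to $w^0$, the only zero with $\lambda=0$. Thus (i) holds as well. Nevertheless $s_1>0$ forces $x<b_1^0<1$ along $\gamma$, so $\gamma$ reaches no Kuhn-Tucker point. The theorem would therefore be false if (ii) were imposed only for $\hat\lambda<1$, even with the three further assumptions restored.
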